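\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\fbar}{\overline{f}}

\title{The cost of choosing the sample set diameter for simplex gradients when the Lipschitz constant is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simplex gradients are the standard gradient approximations of derivative-free optimization. If function values have absolute errors at most $\epsilon$ and the gradient has Lipschitz constant $\nu$, then the best sample set diameter gives an error bound of order $\sqrt{n\nu\epsilon}$ in $\R^n$. However, this diameter depends on $\nu$. In this paper, we study how many function evaluations are needed to reach the same bound, within a constant factor, when $\epsilon$ is known and $\nu$ is only known up to a factor $\Lambda\ge2$. Let $m$ be of order $\log\Lambda$. We give a randomized algorithm that succeeds with probability $1-\delta$ and uses $n+\bigO(m\log^3(nm/\delta))$ evaluations, so the price of not knowing $\nu$ is additive. For deterministic methods we prove that the price is multiplicative: they need $\Omega(nm/\log\log(nm))$ evaluations. When $\Lambda$ exceeds a large constant times $n^4$, we also prove that randomized methods need $n+\Omega(m/\log n)$ evaluations, and $\Omega(nm/\log n)$ if they choose all points in advance. As further examples, we apply the algorithm to the centred simplex gradient and to the case where $\nu$ is known and $\epsilon$ is not. The constants in the algorithm are large, and arithmetic other than function evaluation is taken to be exact.
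\end{abstract}

\section{Introduction}\label{sec:intro}

Derivative-free optimization (DFO) deals with objective functions that can be evaluated but whose derivatives are not at hand \cite{AH17,CSV09}. Many DFO methods replace the gradient at a point $y_0\in\R^n$ by a \emph{simplex gradient}, the gradient of the affine function that interpolates the objective at $y_0$ and $n$ nearby points, or by its centred version \cite{HJP22}. The user must choose the diameter $\Delta$ of the sample set. A large $\Delta$ causes truncation error, while a small $\Delta$ amplifies the errors in the function values.

Chen, Hare, and Wiebe \cite{CHW24} analyze this trade-off for a general class of simplex derivatives in floating point arithmetic, and compute the diameter below which their error bound starts to grow. In the simplest case the sample directions are orthogonal, the gradient has Lipschitz constant $\nu$, and each function value has error at most $\epsilon$. The error of the simplex gradient is then at most
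\begin{equation}\label{eq:tradeoff}
\sqrt n\left(\frac{\nu\Delta}{2}+\frac{2\epsilon}{\Delta}\right),
\end{equation}
see also \cite{BCCS22}. This bound is smallest at $\Delta^{\min}=2\sqrt{\epsilon/\nu}$, where it equals $2\sqrt{n\nu\epsilon}$. In the model of \cite{CHW24}, $\epsilon$ is the machine precision times the size of the function values. The constant $\nu$ is rarely known, and the rough estimates in \cite{CHW24} set it to $1$. The following table shows approximately by what factor this guess inflates \eqref{eq:tradeoff}.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
true $\nu$ & $10^{-8}$ & $10^{-4}$ & $1$ & $10^{4}$ & $10^{8}$\\ \hline
$(\nu+1)/(2\sqrt\nu)$ & $5000$ & $50$ & $1$ & $50$ & $5000$\\ \hline
\end{tabular}
\end{center}

Several procedures choose $\Delta$ from function values. Gill et al.\ \cite{GMSW83}, Mor\'e and Wild \cite{MW12}, and Shi et al.\ \cite{SXXN22} examine higher-order differences at a few trial diameters, and Berahas et al.\ \cite{BBN19} estimate the curvature along a random direction. Li et al.\ \cite{LLP26} use a pilot sample when the noise is stochastic. These procedures are cheap, but to our knowledge they carry no guarantee that covers all functions with a Lipschitz gradient and all bounded errors. Such a guarantee does follow from the balancing principle of Lepskii \cite{Lep90}, which Lu and Pereverzev \cite{LP06} apply to numerical differentiation. Balancing computes a whole simplex gradient at each of $m$ trial diameters and compares the results, so it takes $nm+1$ evaluations.

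In this paper, we show that the same guarantee can be had, asymptotically, for the cost of one simplex gradient, and that this requires both randomization and adaptive sampling. Suppose that $\epsilon$ is known and that $\nu$ is known to lie in $[\nu_0,\Lambda\nu_0]$. Let $m=1+\lceil\frac12\log_2\Lambda\rceil$. The next table gives the number of evaluations needed to ensure an error of at most $R\sqrt{n\nu\epsilon}$ with probability $9/10$. Here $R\ge160$ is fixed, $n\ge2$, and $\Lambda\ge(CRn)^4$ for an absolute constant $C$. The entries $\bigO(nm)$ come from balancing, and the other four are our results.
\begin{center}
\begin{tabular}{lll}\hline
Type of method & Necessary & Sufficient\\ \hline
Deterministic & $\Omega(nm/\log\log(nm))$ & $\bigO(nm)$\\
Randomized, points chosen in advance & $\Omega(nm/\log n)$ & $\bigO(nm)$\\
Randomized, points chosen adaptively & $n+\Omega(m/\log n)$ & $n+\bigO(m\log^3(nm))$\\ \hline
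\end{tabular}
\end{center}
In particular, $(1+o(1))n$ evaluations suffice whenever $m=o(n/\log^3n)$. The algorithm works with any difference formula that satisfies a general form. Its constants are large, so we claim an asymptotic gain and not a gain at moderate $n$.

The difficulty is that a diameter can be accurate in almost every direction and very inaccurate in a few. A small pilot sample misses these directions, and one of them can ruin the simplex gradient. Our algorithm checks the gradient while it is being built, and finds and repairs the worst components. Random checks of this kind go back to Freivalds \cite{Fre79} and Blum et al.\ \cite{BLR93}, and the search by repeated halving resembles the search for large entries in data streams \cite{CM05}. Differences along random orthonormal directions are studied in \cite{FW22}. The deterministic lower bound combines a resisting oracle \cite{NY83} with the extension theorem of Wells \cite{Wel73}.

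The paper proceeds as follows. After fixing notation, we define the general form and recall balancing in Section~\ref{sec:ladder}. Section~\ref{sec:alg} presents the algorithm and proves its error bound. Section~\ref{sec:examples} applies it to the simplex gradient and the centred simplex gradient. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} discusses what remains open.

\subsection{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm of a matrix. We write $B_\Delta(x)$ for the closed ball with centre $x$ and radius $\Delta$, $\Sph$ for the unit sphere of $\R^n$, and $\mu$ for the uniform probability measure on $\Sph$. For a subspace $V$, $\mathrm{proj}_V$ is the orthogonal projection onto $V$ and $\mu_V$ is the uniform probability measure on $\Sph\cap V$.

We say that $f\in\mathcal C^{1+}$ (respectively $\mathcal C^{2+}$) with constant $\nu$ if $\nabla f$ (respectively $\nabla^2f$) is Lipschitz with constant $\nu$. We put $g=\nabla f(y_0)$. An evaluation at $x$ returns $\fbar(x)$, where $\fbar$ is a fixed Borel function. It has \emph{error level} $\epsilon$ on a set if $|\fbar-f|\le\epsilon$ there. The floating point model of \cite{CHW24} gives $\epsilon=f_M\epsilon^*$, where $\epsilon^*$ is the machine precision and $f_M$ bounds $|f|$. All other arithmetic is exact.

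\section{Simplex derivatives at several diameters}\label{sec:ladder}

We first describe a family of difference formulas in a way that does not refer to any smoothness class. We then recall the error bound given by balancing.

\begin{definition}[Ladder]
A \emph{ladder} consists of Borel functions $D_1,\ldots,D_m:\Sph\to\R$ and known tolerances $0<\sigma_1\le\cdots\le\sigma_m$. The index $j$ is called a \emph{level}, and a \emph{query} is the computation of one value $D_j(u)$.
\end{definition}

We think of $D_j(u)$ as an approximation of $g^\top u$. The main example is
\begin{equation}\label{eq:forward}
D_j(u)=\frac{\fbar(y_0+\Delta_ju)-\fbar(y_0)}{\Delta_j},\qquad \Delta_j=2^{1-j}\Delta_1,\qquad \sigma_j=\frac{4\epsilon}{\Delta_j}.
\end{equation}
If $u_1,\ldots,u_n$ are orthonormal and $j_1,\ldots,j_n$ are any levels, then $\sum_iD_{j_i}(u_i)u_i$ is the simplex gradient of $\fbar$ over $\{y_0,y_0+\Delta_{j_1}u_1,\ldots,y_0+\Delta_{j_n}u_n\}$. Low levels have small tolerances, but truncation error may prevent them from meeting these tolerances.

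\begin{definition}[Reliable level]
Let $\alpha\ge0$. A level $j^*$ is \emph{$\alpha$-reliable} if
\[
\mu\{u\in\Sph:|D_k(u)-g^\top u|>\sigma_k\}\le\alpha\quad\text{for all }k\ge j^*.
\]
\end{definition}

Nothing is assumed about the levels below $j^*$. The goal is an error of order $\sqrt n\,\sigma_{j^*}$ without knowledge of $j^*$.

\subsection{Error bound by balancing}

For a finite set $U\subset\Sph$, let $J(U)$ be the smallest level $j$ such that
\[
|D_k(u)-D_l(u)|\le\sigma_k+\sigma_l\quad\text{for all }u\in U\text{ and all }k,l\ge j.
\]
The level $m$ always qualifies, and $J(U)$ can be computed with $m|U|$ queries. The next lemma is Lepskii's argument \cite{Lep90}.

\begin{lemma}[Balancing]\label{lem:balance}
Suppose that $|D_k(u)-g^\top u|\le\sigma_k$ for all $u\in U$ and $k\ge j^*$. Then $J(U)\le j^*$, and $|D_j(u)-g^\top u|\le3\sigma_{j^*}$ for all $u\in U$ and $J(U)\le j\le j^*$.
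\end{lemma}
\begin{proof}
By the triangle inequality, $j^*$ satisfies the condition that defines $J(U)$. If $J(U)\le j\le j^*$, then $|D_j(u)-D_{j^*}(u)|\le2\sigma_{j^*}$, while $|D_{j^*}(u)-g^\top u|\le\sigma_{j^*}$.
\end{proof}

When $U$ is the coordinate basis, the lemma gives an error of at most $3\sqrt n\,\sigma_{j^*}$ with $nm$ queries.

\section{Choosing the diameter by random tests}\label{sec:alg}

We now reduce the number of queries from $nm$ to $n$ plus a term that depends only polylogarithmically on $n$. Subsection~\ref{subsec:alg} states the algorithm. Subsection~\ref{subsec:tests} analyzes its random choices, and Subsection~\ref{subsec:main} combines the results. Throughout this section, $\delta\in(0,1/2]$ and
\[
s=\left\lceil200\ln(8n^2m/\delta)\right\rceil.
\]

\subsection{The algorithm}\label{subsec:alg}

Let $u_1,\ldots,u_n$ be the columns of a uniformly distributed orthogonal matrix. Split the first $s\lfloor n/s\rfloor$ of them into consecutive groups of $s$ vectors, called \emph{cells}. A \emph{block} is a nonempty set of consecutive cells, so there are at most $n^2$ blocks. For a block $I$, let $V_I$ be the span of its vectors, let $b_I=\dim V_I$, and put
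\[
G(I,j)=\sum_{u_i\text{ in }I}D_j(u_i)u_i .
\]

\begin{definition}[Test]
For each block $I$ and level $j$, let $w_1,\ldots,w_s$ be drawn independently from $\mu_{V_I}$, and define
\[
T(I,j)=\sqrt{b_I}\ \operatorname*{median}_{1\le k\le s}\left|G(I,j)^\top w_k-D_j(w_k)\right|.
\]
The block $I$ \emph{passes} at level $j$ if $T(I,j)\le3\sqrt{b_I}\,\sigma_j$ or $j=m$. Otherwise it \emph{fails}.
\end{definition}

Once $G(I,j)$ is known, a test costs $s$ queries, however large the block is.

\begin{algo}\label{alg:main}
The input is a ladder and $\delta$. The output is a vector $\widehat g\in\R^n$.
\begin{enumerate}
\item Draw a set $U_0$ of $s$ independent directions from $\mu$. Set $j=J(U_0)$ and $r=0$.
\item Draw $u_1,\ldots,u_n$, and let $U_1$ be the set of those that lie in no cell. Set $\widehat g=\sum_{u\in U_1}D_{J(U_1)}(u)u$.
\item While unvisited cells remain, do the following.
\begin{enumerate}[label=(\alph*)]
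\item Let $L$ be the largest power of two that exceeds neither $\max\{r,1\}$ nor the number of unvisited cells. Visit the block $I$ formed by the next $L$ cells, and add $G(I,j)$ to $\widehat g$.
\item If $I$ passes at level $j$, then increase $r$ by $L$ and skip (c) and (d).
\item \emph{Search.} Start with the list $\{I\}$. While the blocks in the list have more than one cell, split each of them in half, keep the $17s$ halves with the largest values of $T(\cdot,j)$, and drop the others, if there are any.
\item \emph{Repair.} Increase $j$ by one and set $r=0$. For each cell $c$ in the list, increase $j$ by one as long as $c$ fails at level $j$, and then replace the component of $\widehat g$ in $V_c$ by $G(c,j)$.
\end{enumerate}
\end{enumerate}
\end{algo}

We call the blocks that have passed in Step 3(b) since $r$ was last set to zero the current \emph{run}. They contain $r$ cells, and all of them were computed at the current level.

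\subsection{Accuracy of the tests}\label{subsec:tests}

The test of a level uses that same level, which may be unreliable. Step 1 ensures that the level is accurate in most directions of $\R^n$. The first lemma transfers this property to the subspaces $V_I$.

\begin{lemma}\label{lem:subspace}
Let $\mathcal B\subset\Sph$ be a Borel set with $\mu(\mathcal B)\le1/100$, and let $V$ be a uniformly distributed subspace of dimension $b$. Then $\Pr[\mu_V(\mathcal B)>1/20]\le e^{-b/40}$.
\end{lemma}
\begin{proof}
We may take $V$ to be the span of $b$ independent vectors with law $\mu$. Let $X$ be the number of these vectors that lie in $\mathcal B$. By rotation invariance, each of them has conditional law $\mu_V$ given $V$. Hence $b\mu_V(\mathcal B)=\mathbb E[X\mid V]$, and Jensen's inequality gives
\[
\mathbb E\,e^{b\mu_V(\mathcal B)}\le\mathbb E\,e^X=\bigl(1+(e-1)\mu(\mathcal B)\bigr)^b\le e^{b/40}.
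\]
Markov's inequality completes the proof.
\end{proof}

The second lemma will show that a failing block is as accurate as the run before it, apart from a few cells.

\begin{lemma}\label{lem:exchange}
Let $X_1,\ldots,X_{2L}$ be nonnegative exchangeable random variables. With probability at least $1-8e^{-s/8}$, the sum of $X_{L+1},\ldots,X_{2L}$ without its $s$ largest terms is at most $4(X_1+\cdots+X_L)$.
\end{lemma}
\begin{proof}
Rank the variables in decreasing order, breaking ties at random. The ranks of the first half form a uniformly distributed $L$-element subset of $\{1,\ldots,2L\}$. By Hoeffding's inequality for sampling without replacement \cite{Hoe63}, the probability that fewer than $k/4$ of the top $k$ ranks belong to the first half is at most $e^{-k/8}$. The sum of these bounds over $k>s$ is at most $8e^{-s/8}$.

Suppose that this happens for no $k>s$, and let $s<k\le L$. The $k$-th largest variable of the second half has rank at least $k$. It is therefore at most the $\lceil k/4\rceil$-th largest variable of the first half. Summing over $k$ uses each variable of the first half at most four times.
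\end{proof}

We denote the true error of a block by
\[
E(I,j)=\left\|G(I,j)-\mathrm{proj}_{V_I}(g)\right\|.
\]
Notice that $E(I,j)^2$ is the sum of $E(c,j)^2$ over the cells $c$ of $I$. For the analysis, we draw the test directions for all pairs $(I,j)$ in advance. The next lemma holds for all these pairs at once, so it applies to the pairs that the algorithm selects.

\begin{lemma}\label{lem:event}
Suppose that the level $j^*$ is $e^{-s}$-reliable, and let $\sigma=\sigma_{j^*}$. With probability at least $1-\delta$, all of the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item We have $J(U_0)\le j^*$, and $|D_{J(U_1)}(u)-g^\top u|\le3\sigma$ for all $u\in U_1$.
\item For every block $I$ and every level $j$ with $J(U_0)\le j\le j^*$,
\[
\tfrac12E(I,j)-3\sqrt{b_I}\,\sigma\le T(I,j)\le2E(I,j)+3\sqrt{b_I}\,\sigma .
\]
\item Every block passes at level $j^*$.
\item Let $I'$ and $I$ be blocks of equal size, with $I'$ immediately before $I$, and let $j$ be any level. Then the sum of $E(c,j)^2$ over the cells of $I$, without its $s$ largest terms, is at most $4E(I',j)^2$.
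\end{enumerate}
\end{lemma}
\begin{proof}
Let $\eta=n^2me^{-s/200}$, so that $8\eta\le\delta$. We exclude several events of total probability at most $8\eta$.

Every vector in $U_0$, every basis vector, and every test direction has law $\mu$. There are at most $3n^2ms$ pairs consisting of such a vector and a level at which it can be queried. Since $se^{-s}\le e^{-s/200}$, outside an event of probability $3\eta$ we have
\begin{equation}\label{eq:allgood}
|D_k(u)-g^\top u|\le\sigma_k\quad\text{for all these pairs }(u,k)\text{ with }k\ge j^*.
\end{equation}
Statement (i) then follows from Lemma~\ref{lem:balance}.

For $j\le j^*$, let $\mathcal B_j=\{u\in\Sph:|D_j(u)-g^\top u|>3\sigma\}$, and call $j$ \emph{usable} if $\mu(\mathcal B_j)\le1/100$. This property is not random. If $j$ is not usable, then $U_0$ misses $\mathcal B_j$ with probability at most $e^{-s/100}$. Outside an event of probability $\eta$, the set $U_0$ therefore meets $\mathcal B_j$ for every unusable $j\le j^*$. By \eqref{eq:allgood} and Lemma~\ref{lem:balance}, all levels from $J(U_0)$ to $j^*$ are then usable. Since $b_I\ge s$, Lemma~\ref{lem:subspace} shows that, outside another event of probability $\eta$, we have $\mu_{V_I}(\mathcal B_j)\le1/20$ for all blocks $I$ and usable levels $j$.

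Fix a basis with the last property, a block $I$, and a usable level $j$. Write $b=b_I$ and $v=G(I,j)-\mathrm{proj}_{V_I}(g)$. For a unit vector $w\in V_I$,
\begin{equation}\label{eq:residual}
G(I,j)^\top w-D_j(w)=v^\top w-\bigl(D_j(w)-g^\top w\bigr).
\end{equation}
Let $w$ have law $\mu_{V_I}$. Its coordinate along any unit vector of $V_I$ has second moment $1/b$. Since $b\ge3$, this coordinate has a density bounded by $\Gamma(\frac b2)/(\sqrt\pi\,\Gamma(\frac{b-1}2))\le\sqrt{b/(2\pi)}$. Hence
\[
\Pr\left[\sqrt b\,|v^\top w|>2\|v\|\right]\le\tfrac14\qquad\text{and}\qquad
\Pr\left[\sqrt b\,|v^\top w|<\tfrac12\|v\|\right]\le\tfrac25 .
\]
Each of the two events
\[
\left\{w\notin\mathcal B_j,\ \sqrt b\,|v^\top w|\le2\|v\|\right\},\qquad
\left\{w\notin\mathcal B_j,\ \sqrt b\,|v^\top w|\ge\tfrac12\|v\|\right\}
\]
thus has probability at least $0.55$. By Hoeffding's inequality, each occurs for more than half of the $s$ test directions, except with probability $e^{-s/200}$. Over all $I$ and $j$, the exceptions have probability at most $2\eta$. Taking medians in \eqref{eq:residual} gives (ii).

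At level $j^*$, \eqref{eq:allgood} bounds the last term of \eqref{eq:residual} by $\sigma$ and gives $\|v\|\le\sqrt b\,\sigma$. The first of the two events then yields $T(I,j^*)\le3\sqrt b\,\sigma$, which is (iii).

Finally, permuting the cells does not change the law of the basis. So, for fixed $j$, the variables $E(c,j)^2$ are exchangeable. By Lemma~\ref{lem:exchange}, (iv) fails with probability at most $8n^2me^{-s/8}\le\eta$.
\end{proof}

\subsection{Error bound and number of queries}\label{subsec:main}

We can now prove the main result.

\begin{theorem}[Error bound with an unknown reliable level]\label{thm:main}
For every ladder, Algorithm~\ref{alg:main} makes at most
\[
n+\bigO\!\left(m\log^3(nm/\delta)\right)
\]
queries, where the implied constant is absolute. If the level $j^*$ is $e^{-s}$-reliable, then, with probability at least $1-\delta$,
\[
\|\widehat g-g\|\le40\sqrt n\,\sigma_{j^*}.
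\]
\end{theorem}
\begin{proof}
\textbf{Number of queries.} Steps 1 and 2 make at most $2sm$ queries, and Step 3(a) makes at most $n$ in total. The level never decreases and never exceeds $m$. So fewer than $m$ blocks fail in Step 3(b), and there are at most $m$ runs.

Within a run, $r$ doubles with each block after the first, until fewer than $r$ cells are unvisited. From then on, each block at least halves the number of unvisited cells. Hence Step 3(b) performs at most $m(2\log_2n+3)$ tests. A search has at most $\log_2n$ rounds of at most $34s$ tests each, and the values $G(\cdot,j)$ that it needs are already known. Each of these tests costs $s$ queries.

A test in Step 3(d) costs at most $2s$ queries, including the computation of $G(c,j)$. It either increases $j$ or finishes one of at most $17sm$ cells. The total is $n+\bigO(ms^2\log(2n))$, as claimed.

\textbf{Error of passing blocks.} Suppose that the statements of Lemma~\ref{lem:event} hold, and let $\sigma=\sigma_{j^*}$. The level increases only after a failure at the current level. By (i) and (iii), it stays between $J(U_0)$ and $j^*$, so (ii) applies to every test. If a block $I$ passes at such a level $j$, then $T(I,j)\le3\sqrt{b_I}\,\sigma$. (If $j=m$, then $j=j^*$, and this inequality was shown in the proof of (iii).) By (ii),
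\begin{equation}\label{eq:pass}
E(I,j)\le12\sqrt{b_I}\,\sigma .
\end{equation}
Consequently, the blocks that pass in Step 3(b), the repaired cells, and the vectors of $U_1$ together contribute at most $144n\sigma^2$ to $\|\widehat g-g\|^2$.

\textbf{Error of dropped blocks.} The remaining error comes from blocks dropped in a search. Let $I$ be a block of $L$ cells that fails at level $j$ after a run of $r$ cells. If $L\le17s$, then nothing is dropped. So assume $L>17s$, which implies $r\ge L$. Mark the $s$ cells of $I$ with the largest errors $E(c,j)$, and let $t^2$ be the total squared error of the unmarked cells. The $L$ cells before $I$ belong to the run. By (iv) and \eqref{eq:pass},
\[
t^2\le4\cdot144\,rs\,\sigma^2,\qquad\text{that is,}\qquad t\le24\sqrt{rs}\,\sigma .
\]

Let $H$ be a block dropped in some round of the search, and let $b=b_H$. In this round, $17s$ disjoint blocks of dimension $b$ are kept, so $17sb\le Ls\le rs$. At least $16s$ of the kept blocks contain no marked cell. One of these, say $H'$, satisfies $E(H',j)\le t/(4\sqrt s)$. Since $T(H,j)\le T(H',j)$, two applications of (ii) give
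\[
E(H,j)\le2T(H',j)+6\sqrt b\,\sigma\le4E(H',j)+12\sqrt b\,\sigma .
\]
Therefore,
\[
\sqrt s\,E(H,j)\le t+12\sqrt{rs/17}\,\sigma\le27\sqrt{rs}\,\sigma .
\]
The dropped blocks are disjoint, so at most $s$ of them contain a marked cell. These have total squared error at most $27^2rs\,\sigma^2$, and the others have total squared error at most $t^2$. The search in $I$ thus contributes at most $(27^2+24^2)rs\,\sigma^2=1305\,rs\,\sigma^2$.

Different failing blocks follow disjoint runs, so the numbers $rs$ sum to at most $n$. We conclude that $\|\widehat g-g\|^2\le(144+1305)n\sigma^2\le40^2n\sigma^2$.
\end{proof}

\section{Examples}\label{sec:examples}

To apply Theorem~\ref{thm:main}, we only need to exhibit a reliable level. In this section we do so for three ladders.

\begin{example}[Simplex gradient with unknown $\nu$]\label{ex:sg}
Let $\epsilon,\nu_0>0$ and $\Lambda\ge2$ be given. Use the ladder \eqref{eq:forward} with $\Delta_1=2\sqrt{\epsilon/\nu_0}$ and $m=1+\lceil\frac12\log_2\Lambda\rceil$. Let $\nu\in[\nu_0,\Lambda\nu_0]$ and $\Delta^{\min}=2\sqrt{\epsilon/\nu}$, so that $\Delta_m\le\Delta^{\min}\le\Delta_1$. Suppose that, on $B_{\Delta^{\min}}(y_0)$, we have $f\in\mathcal C^{1+}$ with constant $\nu$ and $\fbar$ has error level $\epsilon$. If $\Delta_k\le\Delta^{\min}$, then
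\[
|D_k(u)-g^\top u|\le\frac{\nu\Delta_k}{2}+\frac{2\epsilon}{\Delta_k}\le\sigma_k\quad\text{for all }u\in\Sph .
\]
The first such level $j^*$ has $\Delta_{j^*}\ge\Delta^{\min}/2$, so $\sigma_{j^*}\le4\sqrt{\nu\epsilon}$. Therefore Algorithm~\ref{alg:main} returns a simplex gradient that satisfies
\[
\|\widehat g-\nabla f(y_0)\|\le160\sqrt{n\nu\epsilon}
\]
with probability at least $1-\delta$, using $n+\bigO(m\log^3(nm/\delta))$ evaluations.

Notice that $f$ and $\fbar$ may behave arbitrarily outside $B_{\Delta^{\min}}(y_0)$, even though the algorithm samples there. Only the local Lipschitz constant and the local error level matter.
\end{example}

\begin{example}[Centred simplex gradient with unknown $\nu$ and unknown smoothness]\label{ex:csg}
Let $\Delta_j=2^{1-j}\Delta_1$ and
\[
D_j(u)=\frac{\fbar(y_0+\Delta_ju)-\fbar(y_0-\Delta_ju)}{2\Delta_j},\qquad\sigma_j=\frac{2\epsilon}{\Delta_j}.
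\]
Let $p\in\{1,2\}$, $\nu>0$, $\lambda=\min\{1,2\sqrt{s/n}\}$, and $\Delta^*=(\epsilon/(\lambda\nu))^{1/(p+1)}$. Suppose that $\Delta_m\le\Delta^*\le\Delta_1$ and that, on $B_{\Delta^*}(y_0)$, we have $f\in\mathcal C^{p+}$ with constant $\nu$ and $\fbar$ has error level $\epsilon$.

For $\Delta\le\Delta^*$, the truncation error $\psi(u)=(f(y_0+\Delta u)-f(y_0-\Delta u))/(2\Delta)-g^\top u$ is an odd function. On the unit ball,
\[
\|\nabla\psi(u)\|=\tfrac12\|\nabla f(y_0+\Delta u)+\nabla f(y_0-\Delta u)-2g\|\le\nu\Delta^p,
\]
so $|\psi|\le\nu\Delta^p$ on $\Sph$. As in \cite{Sha17}, we use concentration on the sphere. L\'evy's inequality \cite[Section 14.3]{Mat02} gives $\mu\{|\psi|>t\nu\Delta^p\}\le4e^{-nt^2/2}$ for $0\le t\le1$. Hence $|\psi|\le\lambda\nu\Delta^p\le\epsilon/\Delta$ outside a set of measure at most $e^{-s}$. The first level with $\Delta_j\le\Delta^*$ is thus $e^{-s}$-reliable, and its tolerance is at most $4\epsilon/\Delta^*$. With probability at least $1-\delta$, we obtain
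\[
\|\widehat g-\nabla f(y_0)\|\le160\sqrt n\,(\lambda\nu)^{1/(p+1)}\epsilon^{p/(p+1)}
\]
from $2n+\bigO(m\log^3(nm/\delta))$ evaluations. The algorithm uses neither $\nu$ nor $p$. The bound is $\bigO((ns)^{1/4}\sqrt{\nu\epsilon})$ for $p=1$ and $\bigO(n^{1/3}s^{1/6}\nu^{1/3}\epsilon^{2/3})$ for $p=2$.
\end{example}

\begin{example}[Simplex gradient with unknown $\epsilon$]
Now let $\nu$ be known. Use the differences in \eqref{eq:forward} with increasing diameters $\Delta_j=2^{j-1}\Delta_1$ and tolerances $\sigma_j=\nu\Delta_j$. Suppose that, on $B_{\Delta_m}(y_0)$, we have $f\in\mathcal C^{1+}$ with constant $\nu$ and $\fbar$ has an unknown error level $\epsilon$ with $\Delta_1\le2\sqrt{\epsilon/\nu}\le\Delta_m$. The first level with $\Delta_j\ge2\sqrt{\epsilon/\nu}$ is $0$-reliable and has tolerance at most $4\sqrt{\nu\epsilon}$. So the error bound and the evaluation count of Example~\ref{ex:sg} hold again.
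\end{example}

\section{Minimal number of function evaluations}\label{sec:lower}

In this section, we show that the cost in Example~\ref{ex:sg} is close to minimal, and that it cannot be reached without randomization or without adaptive sampling. A \emph{method} may evaluate $\fbar$ anywhere in $\R^n$, may choose each point using the earlier values, and may return any measurable function of what it has seen.

\begin{definition}[Competitive method]
Let $\epsilon,\nu_0>0$, $\Lambda\ge2$, and $R\ge1$. A method is \emph{$R$-competitive} if its output $\widehat g$ satisfies
\[
\|\widehat g-\nabla f(y_0)\|\le R\sqrt{n\nu\epsilon}
\]
for every $\nu\in[\nu_0,\Lambda\nu_0]$, every $f\in\mathcal C^{1+}$ on $\R^n$ with constant $\nu$, and every $\fbar$ with error level $\epsilon$. A randomized method must achieve this with probability at least $9/10$ for each such input.
\end{definition}

By Lemma~\ref{lem:balance} and Example~\ref{ex:sg}, balancing is $12$-competitive, and Algorithm~\ref{alg:main} with $\delta=1/10$ is $160$-competitive. In the proofs below we replace $f(x)$ by $f(y_0+\sqrt{\epsilon/\nu_0}\,x)/\epsilon$, so that $y_0=0$ and $\epsilon=\nu_0=1$.

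We need the following case of the extension theorem of Wells \cite{Wel73}, in which all prescribed gradients are zero.

\begin{lemma}[Wells]\label{lem:wells}
Let $Z\subset\R^n$ be finite, and suppose that $a:Z\to\R$ satisfies $|a(x)-a(y)|\le\frac\nu4\|x-y\|^2$ for all $x,y\in Z$. Then there is $F\in\mathcal C^{1+}$ on $\R^n$ with constant $\nu$ such that $F=a$ and $\nabla F=0$ on $Z$.
\end{lemma}

The deterministic lower bound applies to every input with the smallest Lipschitz constant, and not only to a worst case.

\begin{theorem}[Deterministic methods]\label{thm:det}
Let $f_0\in\mathcal C^{1+}$ on $\R^n$ with constant $\nu_0$. Suppose that a deterministic $R$-competitive method stops after $q$ evaluations when $\fbar=f_0$. Then
\[
q\ge\frac{n\ln(\Lambda/2)}{8\ln\bigl(264R^2\ln(q+2)\bigr)} .
\]
\end{theorem}
\begin{proof}
Let $X$ consist of the origin and the points evaluated when $\fbar=f_0$. Put
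\[
\ell=8\ln(q+2),\qquad\theta=33R^2\ell,\qquad K=1+\left\lfloor\frac{\ln(\Lambda/2)}{2\ln\theta}\right\rfloor,\qquad\rho_i=2\theta^{1/2-i}.
\]
It suffices to prove $q\ge Kn/4$. Suppose that $q<Kn/4$.

We first find a scale at which $X$ has few points. Let $X_{-1}=\{0\}$. For $i=0,\ldots,K$, let $X_i$ be a maximal subset of $X$ that contains $X_{i-1}$ and has pairwise distances at least $\rho_i$. Every point of $X$ lies within $\rho_i$ of $X_i$. The sets $X_{i+1}\setminus X_i$ are disjoint, so there is $i\in\{0,\ldots,K-1\}$ for which $Y=X_{i+1}\setminus X_i$ has fewer than $n/4$ points.

Call two distinct points of $X_{i+1}$ \emph{close} if their distance is less than $\rho_i/2$. Every close pair has a point in $Y$, and every point of $Y$ is close to at most one point of $X_i$. So at most $2|Y|<n/2$ points belong to close pairs. Let $W$ be the subspace orthogonal to $x-y$ for all close pairs $x,y$. Then $\dim W\ge n/2$.

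If $z$ has law $\mu_W$, then $\Pr[|z^\top d|>t\|d\|]\le2e^{-t^2\dim W/2}$ for all $d\in\R^n$ and $t>0$ \cite[Lemma 2.2]{Bal97}. For $t=\sqrt{\ell/n}$, this bound is at most $2(q+2)^{-2}$. Since $X$ has at most $q(q+1)/2$ pairs, some unit vector $z\in W$ satisfies $|z^\top(x-y)|\le\sqrt{\ell/n}\,\|x-y\|$ for all $x,y\in X$. Define
\[
\gamma=\frac1{2\rho_{i+1}},\qquad v=\gamma\sqrt{n/\ell}\;z,\qquad\nu=\frac{8\gamma}{\rho_i}=\theta^{2i}.
\]
Then $1\le\nu\le\Lambda/2$, and $|v^\top(x-y)|\le\gamma\|x-y\|$ on $X$.

Let $x,y\in X_{i+1}$ be distinct. If they are close, then $v^\top(x-y)=0$. Otherwise,
\[
|v^\top(x-y)|\le\frac{2\gamma}{\rho_i}\|x-y\|^2=\frac\nu4\|x-y\|^2 .
\]
Lemma~\ref{lem:wells} gives $F\in\mathcal C^{1+}$ with constant $\nu$ such that $F(x)=v^\top x$ and $\nabla F(x)=0$ on $X_{i+1}$. Let $h(x)=v^\top x-F(x)$. On $X_{i+1}$, and in particular at the origin, we have $h=0$ and $\nabla h=v$. For $x\in X$, choose $y\in X_{i+1}$ with $\|x-y\|\le\rho_{i+1}$. Then
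\[
|h(x)|\le|v^\top(x-y)|+\frac\nu2\|x-y\|^2\le\frac12+\frac2\theta\le1 .
\]

The functions $f_0+h$ and $f_0-h$ have constant $2\nu\le\Lambda$. For each of them, let $\fbar$ equal $f_0$ on $X$ and be exact elsewhere. This has error level $1$, and the method returns the same vector in both cases. The two gradients at the origin differ by $2v$, so one of the two errors is at least $\|v\|$. But
\[
\|v\|^2=\frac{\gamma^2n}{\ell}=\frac{\theta}{16\ell}\,n\nu>R^2n(2\nu),
\]
which contradicts $R$-competitiveness.
\end{proof}

For fixed $R$ and large $\Lambda$, Theorem~\ref{thm:det} gives $q=\Omega(nm/\log\log(nm))$. Thus balancing is nearly optimal among deterministic methods. In particular, a deterministic bisection that tries $\bigO(\log m)$ diameters per coordinate cannot stay competitive as $\Lambda$ grows. We now turn to randomized methods.

\begin{theorem}[Randomized methods]\label{thm:rand}
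There is an absolute constant $C$ with the following property. Let
\[
K=\left\lfloor\frac{\ln\Lambda}{4\ln(CRn)}\right\rfloor,
\]
and suppose that a randomized $R$-competitive method never makes more than $q$ evaluations. Then $q\ge n+K/2$. If the method chooses all its points before seeing any function value, then $q\ge nK/2$.
\end{theorem}
\begin{proof}
Fix a smooth function $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. The function
\[
\beta_{v,\rho}(x)=\phi(\|x\|/\rho)\,v^\top x
\]
has gradient $v$ at the origin and vanishes outside $B_\rho(0)$. It lies in $\mathcal C^{1+}$ with constant $C_0\|v\|/\rho$, where $C_0\ge1$ depends only on $\phi$. Let $C=2000\sqrt{C_0}$ and $\theta=(CRn)^2$, and put
\[
\rho_i=\frac{\theta^{-i}}{2000Rn},\qquad a_i=\frac1{2\rho_{i+1}},\qquad\nu_i=\frac{C_0a_i}{\rho_i}=\frac{\theta^{2i+2}}2 .
\]
For $0\le i<K$, we have $1\le\nu_i\le\Lambda$ and $a_i\ge1000Rn\sqrt{\nu_i}$. Let $A_i=\{x:\rho_{i+1}<\|x\|\le\rho_i\}$.

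We use two facts about a Gaussian vector $v$ with mean $0$ and covariance $\tau^2I_n$. First, $\Pr[\|v\|>10\sqrt n\,\tau]\le0.01$ by Markov's inequality. Second, suppose that a method learns about $v$ only through values $v^\top x$ at adaptively chosen points. Given its random choices and these values, the component of $v$ orthogonal to the chosen points keeps its original distribution. If there are fewer than $n$ such points, some coordinate of $v$ is therefore still normal with variance $\tau^2$. So the probability that the method uses fewer than $n$ such points and comes within $\tau/100$ of $v$ is at most $0.01$.

\textbf{General methods.} Let $g$ be Gaussian with $\tau=100R\sqrt n$, so that $10\sqrt n\,\tau=1/(2\rho_0)$. Define $\fbar_g(x)=g^\top x$ for $\|x\|>\rho_0$ and $\fbar_g(x)=0$ otherwise, and run the method on $\fbar_g$. With probability at least $0.99$ we have $\|g\|\le1/(2\rho_0)$, and then $\fbar_g$ has error level $1/2$ for $f(x)=g^\top x$. Hence the error exceeds $R\sqrt n=\tau/100$ with probability at most $0.11$. Let $\mathcal E$ be the event that at least $n$ evaluations lie outside $B_{\rho_0}(0)$. The second fact gives $\Pr[\mathcal E]\ge0.88$.

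Fix $i<K$, a vector $v$ of norm $a_i$, and $g$ with $\|g\|\le1/(2\rho_0)$. Let $f_\pm(x)=g^\top x\pm\beta_{v,\rho_i}(x)$, which have constant $\nu_i$. Let $\fbar_\pm$ equal $f_\pm$ on $A_i$ and $\fbar_g$ elsewhere. Since $|\beta_{v,\rho_i}|\le1/2$ outside $A_i$, these have error level $1$. If the run on $\fbar_g$ avoids $A_i$, then the runs on $\fbar_+$ and $\fbar_-$ with the same random choices coincide. One of them then has error at least $a_i>R\sqrt{n\nu_i}$, which happens with probability at most $0.2$.

Averaging over $g$, the run on $\fbar_g$ avoids $A_i$ with probability at most $0.21$. For each $i<K$, the probability that $\mathcal E$ holds and $A_i$ is sampled thus exceeds $1/2$. So some outcome in $\mathcal E$ samples at least $K/2$ of the sets $A_i$. These are disjoint subsets of $B_{\rho_0}(0)$, and hence $q\ge n+K/2$.

\textbf{Points chosen in advance.} Suppose that $q<nK/2$. For some $i<K$, the expected number of points in $A_i$ is less than $n/2$. So $A_i$ contains at least $n$ points with probability less than $1/2$. Let $v$ be Gaussian with $\tau=a_i/(10\sqrt n)\ge100R\sqrt{n\nu_i}$. Let $f=\beta_{v,\rho_i}$, and let $\fbar$ equal $f$ on $A_i$ and $0$ elsewhere. With probability at least $0.99$ we have $\|v\|\le a_i$, and then $f$ has constant $\nu_i$ and $\fbar$ has error level $1$. The method must therefore come within $\tau/100$ of $v$ with probability at least $0.89$. However, it sees $v$ only through $v^\top x$ for $x\in A_i$. By the second fact, this probability is at most $0.51$, a contradiction.
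\end{proof}

\begin{remark}
At least one of $\nu$ and $\epsilon$ must be known to some extent. The function $\fbar=\beta_{v,\rho}$ is an exact evaluation of $\beta_{v,\rho}$, and also an inexact evaluation of the zero function. In both cases the product $\nu\epsilon$ can be taken arbitrarily small, yet the gradients differ by $v$. This is the phenomenon observed by Bakushinskii \cite{Bak84} for ill-posed problems.
\end{remark}

\section{Conclusion}\label{sec:concl}

The best sample set diameter for a simplex gradient depends on a Lipschitz constant that is usually unknown. We showed that, when the error level and a range for this constant are known, a randomized algorithm matches the error bound at the best diameter within a constant factor. Its extra cost is additive, nearly linear in the number of trial diameters, and polylogarithmic in the dimension. For wide ranges, this extra cost is optimal up to factors logarithmic in $n$ and $m$, while deterministic and nonadaptive methods must multiply the cost by nearly the number of trial diameters.

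Two gaps remain. The extra cost of randomized methods lies between $m/\log n$ and $m\log^3(nm)$, and the deterministic bounds differ by a factor $\log\log(nm)$. We also made no attempt to reduce the constants in Algorithm~\ref{alg:main}. A version that is efficient at moderate dimensions, and an extension to simplex Hessians, are natural topics for future work.

\end{document}
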